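# Optimal sub $(k-1)$-trees of $k$-trees by deleting one edge per clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Narasimhan and Bilmes: for a graphical model over a $k$-tree on $n$ vertices, the spanning $(k-1)$-tree of least KL-divergence can be found in $O(nk^2)$ steps. Here $k\ge2$ is arbitrary, and a step is an arithmetic operation or a call to an oracle for divergences on cliques. The proof rests on a count. A spanning $(k-1)$-tree has one edge fewer than the $k$-tree for each maximal clique, so each maximal clique loses an edge of its own. Two conditions say which choices of edges are allowed, and the divergence is a sum of one conditional mutual information per clique. In the same model we prove the two companion results, for fixed $d$, on triangulated subgraphs with $d$ fewer edges and on spanning $(k-d)$-trees.

## 1 Introduction and Preliminaries

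When inference in a graphical model $(G,P)$ is too costly, one may pass to a sparser subgraph $H$ and to the closest distribution $P_H$ that factors over $H$. The best tree is found by the method of Chow and Liu [2], but the problem is NP-hard for larger treewidth [3]. Deleting edges greedily [4, 5] need not give an optimum. Narasimhan and Bilmes [1] identified cases that can be solved exactly even when the cliques of $G$ are large.

**Theorem.** *Let $(G,P)$ be a graphical model on $n$ vertices, with the oracle of Section 1.1. A spanning subgraph $H$ minimizing $D(P\|P_H)$ can be found:*

*(a) among $(k-1)$-trees, if $G$ is a $k$-tree with $k\ge2$, in $O(nk^2)$ steps;*

*(b) among triangulated graphs with $|E(G)|-d$ edges, if $G$ is triangulated with cliques of size at most $k+1$ and $1\le d\le|E(G)|$ is fixed, in $O(nk^{2d})$ steps;*

*(c) among $(k-d)$-trees, if $G$ is a $k$-tree and $1\le d<k$ with $d$ fixed, in a number of steps polynomial in $n$.*

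*In each case $k$ may grow with $n$.*

Part (a) is the central result of [1]. The argument there splits the divergence along separators, classifies how $H$ can meet a separator, imposes constraints on chordless paths, and shows that two halves obeying the same constraint splice into a triangulated graph. We know of no later proof. Part (b) is outlined in [1], with details deferred to a technical report that we have not seen. Part (c) is stated there without proof.

Our proof of (a) needs no path constraints and no splicing. Counting edges turns the problem into that of choosing one edge from each maximal clique, at an additive cost (Lemmas 3 and 4). We keep from [1] the plan of dynamic programming with $O(k^2)$ states per separator. We also use two classical facts about edge deletion [6, 7], which we prove in Section 2. Parts (b) and (c) are not needed for (a).

### 1.1 Notation and Terminology

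We write $A+v$ and $A-v$ for adding and removing a vertex. A $j$-clique is a complete set of $j$ vertices. A graph is *triangulated* if it has no chordless cycle of length at least four. A *construction order* is an ordering of the vertices in which the earlier neighbours $\pi(v)$ of each vertex $v$ form a clique.

We use three textbook facts [8].

- A graph is triangulated if and only if it has a construction order. The order may then begin with any given clique, listed in any way.
- A triangulated graph has a *junction tree*: a tree on its maximal cliques in which the nodes containing any given set form a subtree. The intersection of adjacent nodes separates the graph. We take a junction tree of $G$ to be part of the input.
- For triangulated $H$, the distribution factoring over $H$ that minimizes $D(P\|\cdot)$ is $P_H=\prod_vP(v\mid\pi(v))$. Writing $h$ for entropy under $P$,
$$D(P\|P_H)=\sum_v h(v\mid\pi(v))-h(V).\tag{1}$$

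As $P$ factors over $G$, we have $D(P\|P_G)=0$. We assume that all marginal entropies are finite. As in [1], an oracle supplies divergences on cliques of $G$. We ask it for $D(P_A\|\prod_{v\in A}P_v)=\sum_{v\in A}h(v)-h(A)$, where $A$ is a clique. The single-vertex terms cancel in (1), so we may treat it as an oracle for $h(A)$. An oracle call or an arithmetic operation counts as one step.

For $n>r\ge1$, an *$r$-tree* is a graph with a construction order whose $i$th vertex has $\min(i-1,r)$ earlier neighbours. It has $rn-\binom{r+1}2$ edges and $n-r$ maximal cliques, all of size $r+1$. Keeping only the $r'$ latest members of each $\pi(v)$ gives a spanning $r'$-tree for any $1\le r'<r$, so the classes in (a) and (c) are nonempty. We need two more properties.

**(T1)** *A triangulated graph with $rn-\binom{r+1}2$ edges and no $(r+2)$-clique is an $r$-tree.* In a construction order the $i$th vertex has at most $\min(i-1,r)$ earlier neighbours, and the edge count forces equality.

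**(T2)** *A set $W$ that separates two vertices of an $r$-tree contains an $r$-clique.* The maximal cliques cover the graph and are linked through shared $r$-cliques. If $W$ contains none of these, what remains after removing $W$ is connected.

## 2 Free Edges and Deletion Sequences

An edge $xy$ of a triangulated graph is *free* if the common neighbours of $x$ and $y$ form a clique, possibly empty. Equivalently, it lies in only one maximal clique.

### 2.1 The cost of one deletion

The following fact underlies backward model selection [4, 5, 7].

**Lemma 1.** *Let $xy$ be free in a triangulated graph $H$, with set of common neighbours $R$. Then $H-xy$ is triangulated, $R$ separates $x$ from $y$ in $H-xy$, and*
$$D(P\|P_{H-xy})=D(P\|P_H)+I(x;y\mid R).$$

*Proof.* Take a construction order beginning with $R,x,y$. No later vertex is adjacent to both $x$ and $y$, so this is also a construction order of $H-xy$. Only $\pi(y)$ changes, from $R+x$ to $R$, and (1) gives the formula. A shortest $x$–$y$ path in $H-xy$ avoiding $R$ would have length at least three, and with $xy$ it would form a chordless cycle of $H$. $\square$

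### 2.2 Reaching a subgraph

The next lemma and its proof are due to Rose, Tarjan and Lueker [6]; see also [7].

**Lemma 2.** *Every triangulated spanning subgraph $H$ of a triangulated graph $G$ can be reached from $G$ by deleting free edges one at a time.*

*Proof.* By Lemma 1 it suffices to show that $A=E(G)\setminus E(H)$, if nonempty, contains a free edge of $G$. We use induction on $n$. Let $v$ be last in a construction order of $G$, and let $N=\pi(v)$. Every edge at $v$ is free, so assume that none is in $A$.

Let $H'\subseteq G-v$ be $H-v$ with $N$ made complete. It is triangulated: a chordless cycle of $H'$ has at most one edge in $N$, and rerouting that edge through $v$, if the edge is new, gives a chordless cycle of $H$.

If $H'\ne G-v$, induction gives a free edge of $G-v$ outside $H'$. This edge is not inside $N$, so it is free in $G$. If $H'=G-v$, then all edges of $A$ lie inside $N$, and we take any $xy\in A$. A common neighbour $w\notin N+v$ would give the chordless cycle $vxwy$ in $H$. So $xy$ is free. $\square$

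## 3 Finding optimal subgraphs

### 3.1 Spanning $(k-1)$-trees of a $k$-tree

Let $G$ be a $k$-tree with $k\ge2$. The letter $K$ always denotes a $(k+1)$-clique of $G$. A *separator* is a $k$-clique lying in more than one $K$. Link each separator to every $K$ containing it. This gives a tree $T$, namely the junction tree with each separator inserted once as a node. It has fewer than $2n$ nodes, and those containing any given set form a subtree.

Suppose that an edge $e_K\subseteq K$ is chosen for each $K$. We say that $K$ **breaks** a set $F$ if $e_K\subseteq F\subseteq K$. The choice is **valid** if

1. no $k$-clique is broken by two different $K$, and
2. none of the sets $K\setminus e_K$ is broken.

**Lemma 3.** *Every spanning $(k-1)$-tree $H$ of $G$ is obtained by deleting the edges of a valid choice. For this choice, the cliques of $H$ are exactly the unbroken cliques of $G$.*

*Proof.* Pass from $G$ to $H$ as in Lemma 2. The edge counts show that there are $n-k$ deletions. They must destroy all $n-k$ cliques $K$, and each destroys at most one, because a free edge lies in only one maximal clique. So each deletion destroys exactly one $K$. Call the deleted edge $e_K$.

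Just before this deletion, $K$ is the only maximal clique containing $e_K$. The cliques destroyed by the deletion are therefore exactly those that $K$ breaks. This proves the second assertion. It also proves condition 1, since no clique is destroyed twice.

By Lemma 1, the $k-1$ vertices of $K\setminus e_K$ separate the ends of $e_K$ after the deletion, and hence in $H$. By (T2) they form a clique of $H$, which proves condition 2. $\square$

**Lemma 4.** *Deleting the edges $e_K=x_Ky_K$ of a valid choice leaves a $(k-1)$-tree $H$, and*
$$D(P\|P_H)=\sum_K I(x_K;y_K\mid K\setminus e_K).\tag{2}$$

*Proof.* Consider a path $K_0,S_1,K_1,\dots,S_m,K_m$ in $T$ whose nodes all contain $e=e_{K_0}$, and write $K_j=S_j+w_j$. We claim that for $j\ge1$,

$$K_{j-1}\text{ breaks }S_j,\quad K_j\text{ does not},\quad\text{and }e_{K_j}\text{ joins }w_j\text{ to an end of }e.\tag{$*$}$$

We prove this by induction, together with the statement that every $F$ with $e\subseteq F\subseteq K_j$ is broken by one of $K_0,\dots,K_j$. That statement is clear for $j=0$. Suppose it holds for $j-1$. Then $S_j$ is broken by $K_{j-1}$, the only one of $K_0,\dots,K_{j-1}$ that contains it. By condition 1, $K_j$ does not break $S_j$, so $e_{K_j}=w_ju$ with $u\in S_j$. If $u\notin e$, then $K_j\setminus e_{K_j}=S_j-u$ lies between $e$ and $K_{j-1}$ and is broken, contrary to condition 2. So $u\in e$. Finally, a set between $e$ and $K_j$ either contains $w_j$ and is broken by $K_j$, or lies in $K_{j-1}$. This completes the induction.

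Direct each link $KS$ of $T$ towards $S$ if $K$ breaks $S$, and towards $K$ otherwise. By $(*)$, there is a directed path from $K$ to every other $K'$ containing $e_K$. A directed tree is acyclic, so we can order the cliques so that every such $K'$ comes before $K$. Delete the chosen edges in this order.

When the turn of $K$ comes, $K$ is still complete, since any other clique whose chosen edge lies in $K$ comes later. Let $w\notin K$ be adjacent in $G$ to both ends of $e_K$, and let $K'$ be the clique nearest to $K$ that contains $e_K+w$. On the path from $K$ to $K'=K_m$ we have $w=w_m$. By $(*)$, the edge $e_{K'}$ joins $w$ to an end of $e_K$, and it has already been deleted. So $e_K$ is now free, with common neighbours $K\setminus e_K$.

Lemma 1 shows that $H$ is triangulated and gives (2). As $H$ has $n-k$ fewer edges than $G$ and no $(k+1)$-clique, it is a $(k-1)$-tree by (T1). $\square$

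It remains to find the cheapest valid choice. Condition 1 can be checked at each separator. To check condition 2 locally, we record which $(k-1)$-cliques survive. Call these $(k-1)$-cliques of $G$ *ridges*, whether or not they survive. A *label* of $K$ is an edge $e\subseteq K$ together with a set $\mathcal R$ of ridges in $K$ such that:

- **(L1)** $K\setminus e\in\mathcal R$, and no member of $\mathcal R$ contains $e$.
- **(L2)** For each $u\in e$, either all ridges in $K-u$ belong to $\mathcal R$ (then $K-u$ is *full*), or $K-u$ is a separator and at most two do.
- **(L3)** Every separator in $K$ contains a member of $\mathcal R$.

A labelling of all the $K$ is *consistent* if, at each separator $S$, the cliques containing $S$ list the same ridges inside $S$ and at most one of them breaks $S$.

**Lemma 5.** *The edges of a consistent labelling form a valid choice. Every spanning $(k-1)$-tree arises from a consistent labelling.*

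*Proof.* Consistency gives condition 1. The nodes containing a given ridge form a subtree, so the ridge is listed by all the cliques containing it or by none. Thus (L1) gives condition 2.

Given $H$, take the edges from Lemma 3 and list the ridges that are complete in $H$. Consistency and (L1) follow from that lemma. For $u\in e_K$, the set $K-u$ is full unless some $K'\ne K$ breaks it. In that case it is a separator, and each listed ridge in it omits one of the two ends of $e_{K'}$. This is (L2). A separator of $G$ also separates $H$, so (T2) gives (L3). $\square$

Root $T$ at some $K$. For a label $\lambda$ of $K$ and a separator $S\subseteq K$, put $\lambda|S=(X,\beta)$. Here $X$ is the set of listed ridges in $S$, and $\beta$ is $1$ if $K$ breaks $S$ and $0$ otherwise.

> **Algorithm 1.** Visit the nodes of $T$ from the leaves up. An empty minimum is $\infty$.
>
> - At a clique $K$, compute for each label $\lambda$, with edge $xy$,
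> $$\operatorname{val}(\lambda)=I(x;y\mid K-x-y)+\sum_{\text{children }S}\nu_S(\lambda|S).$$
> If $K$ has a parent $S_0$, set $\mu_K(X,\beta)=\min\{\operatorname{val}(\lambda):\lambda|S_0=(X,\beta)\}$.
> - At a separator $S$ with children $K_1,\dots,K_m$, set
> $$\nu_S(X,\beta)=\min\Big\{\sum_j\mu_{K_j}(X,\beta_j):\beta+\sum_j\beta_j\le1\Big\}.$$
>
> Take the best label at the root, trace the minima back, and delete the chosen edges.

*Proof of Theorem (a).* By induction, $\operatorname{val}(\lambda)$ is the least cost of a consistent labelling of the subtree at $K$ that gives $K$ the label $\lambda$. Lemmas 4 and 5 then show that the output is optimal.

We now count steps. By (L1) and (L2), $X$ consists of all the ridges in $S$ or of at most two. So each table has $O(k^2)$ entries, indexed by at most two vertices and $\beta$. One pass over the children computes an entry of $\nu_S$.

Suppose that $K$ contains $\delta\le k+1$ separators. By (L1), every listed ridge lies in $K-x$ or in $K-y$. A label is thus specified by $xy$, by which of these two sets are full, and by at most one extra ridge besides $K-x-y$ in each set that is not full.

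- If both are full, there are $O(k^2)$ labels, each evaluated in $O(\delta+1)$ steps.
- If just one is full, the other is a separator, which leaves $O(\delta k)$ choices of $x$ and $y$. For each, evaluate the label with no extra ridge in $O(\delta)$ steps. A ridge lies in only two $k$-subsets of $K$, so each of the $O(k)$ possible extra ridges changes at most two terms of the sum. Each therefore takes $O(1)$ further steps, provided that we keep a separate count of infinite terms.
- If neither is full, at most three ridges are listed, so $\delta\le6$ by (L3). There are then $O(1)$ choices of $xy$ and $O(k^2)$ labels, each evaluated in $O(1)$ steps.

Every node of $T$ thus takes $O(k^2(1+\text{degree}))$ steps, and the total is $O(nk^2)$. $\square$

### 3.2 Triangulated subgraphs with $d$ fewer edges

For (b) and (c) we use a rooted junction tree of $G$, with nodes duplicated so that each has at most two children. It has $O(n)$ nodes, and we call the clique $B_t$ at node $t$ its *bag*. As above, if the constraints and costs on labels involve only a node and its children, one upward pass finds a cheapest labelling.

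*Proof of Theorem (b).* By Lemmas 1 and 2, we seek a cheapest sequence of edges $e_1,\dots,e_d$, each free at its turn. Freeness means that at turn $i$ the ends of $e_i$ and their common neighbours form a clique. Call a node whose bag contains this clique the *home* of $i$, choosing one if there are several.

For each $i$, a label of $t$ records $e_i$ if it lies in $B_t$, and a blank otherwise. It also records a pointer, either to $t$ itself or to the neighbour in the direction of the home. There are $O(k^{2d})$ labels. A label determines the graph on $B_t$ at every turn, and so, for each recorded $e_i$, the set $N_i(t)$ of its common neighbours in $B_t$ at turn $i$. For each $i$ we require the following.

- Of two adjacent nodes, exactly one points to the other. If either records an $e_i$ lying in both bags, the other records the same edge.
- If $t$ points to a neighbour $s$ and records $e_i$, then $e_i\cup N_i(t)\subseteq B_s$.
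- If $t$ points to itself, it records $e_i$, and $e_i\cup N_i(t)$ is complete at turn $i$. The node is charged the mutual information of the ends of $e_i$ given $N_i(t)$.

Every sequence of free deletions gives such a labelling. Conversely, the first requirement makes all pointers for $i$ lead to a single node. The second carries every recorded $e_i$ to that node, so all records name the same edge, and by the junction property every bag containing this edge records it. A common neighbour at turn $i$ shares some bag with $e_i$, so it too is carried to that node. Hence $e_i$ is free at its turn and is charged correctly.

The set $N_i(t)$ omits at most $d+1$ vertices of $B_t$. For fixed $d$, each label can therefore be checked, and the best matching entries of its children looked up, in $O(1)$ steps. The total is $O(nk^{2d})$. $\square$

### 3.3 Spanning $(k-d)$-trees of a $k$-tree

Put $r=k-d$, and call a clique with $r$ or $r+1$ vertices a *face*. We regard two faces as adjacent if one properly contains the other. The characterization below is of a classical kind [9], and its weights are a variant of those in [3].

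**Lemma 6.** *A family $\mathcal F$ of faces of $G$ is the family of all faces of a spanning $r$-tree $H$ if and only if it is closed under taking $r$-subsets, is connected, covers $V$, and has exactly $n-r$ members of size $r+1$. In that case*
$$D(P\|P_H)+h(V)=\sum_{F\in\mathcal F}w(F),$$
*where $w(Q)=h(Q)$ for $|Q|=r$ and $w(C)=h(C)-\sum_{v\in C}h(C-v)$ for $|C|=r+1$.*

*Proof.* Necessity is read off a construction order. For sufficiency, connectivity lets us list the large faces as $C_1,\dots,C_{n-r}$ so that each $C_j$ with $j>1$ shares an $r$-set $Q_j$ with an earlier one. It also puts every small face inside some $C_j$. Each $C_j$ after the first adds at most one vertex. Since all $n$ vertices are covered, each adds exactly one, and the list constructs an $r$-tree whose faces are $\mathcal F$.

By (1), $D(P\|P_H)+h(V)=\sum_jh(C_j)-\sum_{j>1}h(Q_j)$. An $r$-set lying in $m\ge1$ of the $C_j$ occurs $m-1$ times as a $Q_j$, which gives the formula. $\square$

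*Proof of Theorem (c).* We apply the usual dynamic program for connectivity problems [10, Chapter 7]. Let $V_t$ be the union of the bags at or below $t$, and let $\mathcal F[U]$ denote the members of $\mathcal F$ inside $U$. The label of $t$ records:

1. the family $\mathcal F[B_t]$;
2. its partition according to the components of $\mathcal F[V_t]$;
3. the vertices of $B_t$ not covered by $\mathcal F[V_t]$;
4. the number of large faces in $\mathcal F[V_t]$.

For an $r$-tree $H$, few labels can occur. Each bag, and each intersection of adjacent bags, equals $V$ or contains a separator of $G$, so by (T2) it contains a face of $H$. The maximal members of $\mathcal F[B_t]$ are maximal cliques of $H[B_t]$. They have distinct last vertices in a construction order of $H$, each with at least $r-1$ predecessors in $B_t$. So there are between $1$ and $d+2$ of them, and each omits at most $d+1$ vertices of $B_t$. They determine item 1, a partition of them determines item 2, and item 3 lies outside each of them. We allow only the $nk^{O(d^2)}$ labels of this form.

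For each child $s$ of $t$, we require that the two labels list the same faces inside $B_s\cap B_t$, that each class of $s$ contains such a face, and that each uncovered vertex of $s$ lies in $B_t$. An $r$-tree meets these requirements. Indeed, a path of faces leading to a face inside $B_s\cap B_t$ cannot leave $\mathcal F[V_s]$ before it meets such a face, and all faces through a vertex of $B_s\setminus B_t$ lie in $V_s$.

The family $\mathcal F[V_t]$ is the union of $\mathcal F[B_t]$ and the families $\mathcal F[V_s]$ of the children. These parts overlap only within $\mathcal F[B_t]$, and any two adjacent faces lie in a common part. So items 2–4 at $t$ can be computed from item 1 and the children's labels, by merging classes, removing covered vertices, and adding counts with shared faces counted once. We require them to have the computed values. At the root we require one class, no uncovered vertex, and a count of $n-r$. Each listed face $F$ is charged $w(F)$ at the highest node containing it.

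Given any labelling that meets these requirements, let $\mathcal F$ consist of all listed faces. By the junction property, item 1 is $\mathcal F[B_t]$. By induction from the leaves, items 2–4 have their stated meanings, every component of $\mathcal F[V_t]$ meets $\mathcal F[B_t]$, and $V_t\setminus B_t$ is covered. So $\mathcal F$ satisfies Lemma 6, and a cheapest labelling gives an optimal $r$-tree. For fixed $d$ the upward pass takes polynomially many steps. $\square$

## 4 Conclusions

A spanning $(k-1)$-tree of a $k$-tree is a valid choice of one edge per maximal clique, and its divergence is the sum (2). The pair $e_K$ and the set $K\setminus e_K$ resemble the conditioned and conditioning sets of a regular vine [11], where a similar sum appears. No inequality for entropy was used, so the proofs also apply when $h$ is replaced by any real set function in the clique-minus-separator objective (1).

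This route also avoids a case missing from the classification in [1, Lemma 2]. Take the 3-tree formed by a triangle $S=abc$ and four vertices $p_1,p_2,q_1,q_2$, each joined to all of $S$. The 2-tree that keeps $S$, joins $p_1,q_1$ to $a,b$, and joins $p_2,q_2$ to $b,c$ gives every vertex of $S$ a neighbour among the $p_i$ and among the $q_i$. Yet no edge of $S$ is missing. In our terms, $S$ is simply unbroken.

As in [1], all the bounds count oracle calls as single steps. For discrete distributions on large cliques, answering those calls may itself be expensive.

## References

[1] M. Narasimhan and J. Bilmes, "Optimal sub-graphical models", Advances in Neural Information Processing Systems 17, 2004.

[2] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees", IEEE Transactions on Information Theory, v. 14 (1968), pp. 462–467.

[3] N. Srebro, "Maximum likelihood bounded tree-width Markov networks", Uncertainty in Artificial Intelligence, 2001. arXiv:1301.2311.

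[4] U. Kjærulff, "Reduction of computational complexity in Bayesian networks through removal of weak dependencies", Uncertainty in Artificial Intelligence, 1994, pp. 374–382.

[5] A. Deshpande, M. Garofalakis and M. I. Jordan, "Efficient stepwise selection in decomposable models", Uncertainty in Artificial Intelligence, 2001. arXiv:1301.2267.

[6] D. J. Rose, R. E. Tarjan and G. S. Lueker, "Algorithmic aspects of vertex elimination on graphs", SIAM Journal on Computing, v. 5 (1976), pp. 266–283.

[7] M. Frydenberg and S. L. Lauritzen, "Decomposition of maximum likelihood in mixed graphical interaction models", Biometrika, v. 76 (1989), pp. 539–555.

[8] S. L. Lauritzen, "Graphical Models", Oxford University Press, 1996.

[9] L. W. Beineke and R. E. Pippert, "Properties and characterizations of $k$-trees", Mathematika, v. 18 (1971), pp. 141–151.

[10] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, "Parameterized Algorithms", Springer, 2015.

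[11] T. Bedford and R. M. Cooke, "Vines: a new graphical model for dependent random variables", Annals of Statistics, v. 30 (2002), pp. 1031–1068.
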